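# An Inverse-Ackermann Lower Bound for Incremental Strongly Connected Components with Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng et al. maintain the strongly connected components (SCCs) of a graph under $m$ edge insertions, given a prediction that lists every edge within $\eta$ positions of its arrival. Their data structure takes $O(m\log m\cdot\max\{\eta,1\})$ total time and answers queries in constant time. We prove that this cannot be improved to linear time when the error is polynomial.

For every fixed $\varepsilon>0$, an instance with error at most $m^\varepsilon$ and at most $m$ queries can require $\Omega(m\,\alpha(m))$ total time, preprocessing included, where $\alpha$ is the inverse Ackermann function. The bound is unconditional. It holds in the cell-probe model with $\Theta(\log m)$-bit cells, and it allows randomization with failure probability $1/m^2$ per query. It already holds for undirected graphs of maximum degree three, where it is tight. Consequently, the linear-time union-find algorithms for known trees and known planar graphs have no extension to all known sparse graphs. In contrast, $O(m)$ probes suffice on all directed instances with $O(m)$ queries and $\eta\le\sqrt{\log m}$.

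## 1 Introduction

A prediction lets a dynamic algorithm do part of its work before the updates arrive. Several incremental graph problems now have algorithms whose running time approaches the offline cost as the prediction improves [1, 5, 10, 16]. To know how far such results can go, we need lower bounds that survive when the algorithm has seen most of its input in advance.

**Incremental SCC with Predictions.** We use the model of Deng et al. [5]. The edges of a directed graph arrive in an order $\sigma$, and a query asks whether two vertices currently lie in the same SCC. At the start, the algorithm receives a permutation $\hat\sigma$ of $\sigma$. The error is the largest difference between the positions of an edge in the two sequences. For error $\eta$, Deng et al. achieve total time $O(m\log m\cdot\max\{\eta,1\})$ with constant-time queries.

A polynomial lower bound on the cost per edge is impossible, because Chen et al. [2] achieve $m^{1+o(1)}$ total time with no prediction. The question is whether a reasonably good prediction, say one with error $m^{0.01}$, could bring the total down to $O(m)$.

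**Union-Find on a Known Graph.** Without predictions, linear time is ruled out by the lower bounds for union-find and incremental connectivity [7, 19]. These bounds join components at random, so each new edge carries about $\log m$ unforeseen bits. Here the whole edge set is known, and such knowledge can remove the inverse-Ackermann factor. Gabow and Tarjan [8] obtain linear time when the unions follow the edges of a known tree, in any order. Gustedt [9] does the same for planar graphs, grids of fixed dimension and graphs of bounded treewidth. A lower bound must therefore exploit uncertainty about the order alone.

### 1.1 Our Contributions

Call an instance **undirected** if its edges arrive in consecutive opposite pairs $(x,y),(y,x)$. Degrees in such an instance refer to the underlying undirected graph.

**Theorem 1.1.** *Fix $0<\varepsilon\le1$. Consider a cell-probe data structure for incremental SCC with predictions that has $\Theta(\log m)$-bit cells and errs on each query with probability at most $1/m^2$. For every large even $m$, it takes $\Omega(m\,\alpha(m))$ expected total time, preprocessing included, on some instance with $m$ insertions, at most $m$ queries and error at most $m^\varepsilon$. The instance can be taken undirected, with maximum degree three.*

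To our knowledge, this is the first superlinear lower bound on total time in this model. Ordinary union-find solves undirected instances in $O(m\,\alpha(m))$ time [21]. On those instances the theorem is therefore tight, and a prediction with polynomial error gives no asymptotic improvement in the worst case. Since the prediction reveals the graph, the theorem also shows that the results of [8, 9] cannot extend to all graphs of maximum degree three.

**Trading Queries for Updates.** Theorem 1.1 follows from a trade-off that charges only for writes and for the probes made by queries. Below, $A_i$ is the $i$-th Ackermann function, defined in Section 2.1.

**Theorem 1.2.** *There is an absolute constant $c$ with the following property. Let $m$ be even, let $2\le\eta\le m$, and let $u,q\ge1$ be integers. Consider a data structure with cells of $w\ge\log(4m)$ bits that errs on each query with probability at most $1/m^2$. Suppose that, on every undirected instance of maximum degree three with $m$ insertions, at most $m$ queries and error at most $\eta$:*

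- *the expected number of writes, preprocessing included, is at most $um$; and*
- *the expected total number of probes made by queries is at most $qm$.*

*Then*
$$A_{cq}\big(\lceil uw/\log\eta\rceil\big)>\eta .$$

For polynomial error and logarithmic cells, constant query time thus forces $\omega(m)$ writes. This holds even if preprocessing and insertions may read the entire memory for free.

**The Role of the Error.** The lower bound is caused by the prediction error, since it disappears when the error is small.

**Theorem 1.3.** *With $\Theta(\log m)$-bit cells, a deterministic data structure handles every directed instance with $m$ insertions, $Q$ queries and error at most $\sqrt{\log m}$ using $O(m+Q)$ probes, preprocessing included.*

Theorem 1.3 counts memory probes only. It does not claim linear time on a RAM.

**Comparison with Earlier Techniques.** Following Fredman and Saks [7], we arrange time into a hierarchy of intervals and argue that a typical query must read a cell written at each level. Their argument uses the fact that old cells know nothing about later edges. That fails here, because preprocessing has seen every edge.

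We instead make the graph random and give each stage of the insertion sequence many possible continuations. A small sample of the old cells is then tested against all continuations at once. If queries could skip a level, the sample would reveal the endpoints of many walks. In a random graph, these walks cover more edges than the sample can describe.

Cell sampling is from Panigrahy, Talwar and Wieder [17] and Larsen [14]. Our use of it on preprocessed memory is in the spirit of the multiphase lower bound of Clifford, Grønlund and Larsen [3]. Recovering a vertex from a yes/no query by means of a separator is due to Pătraşcu and Demaine [18]. Paths in expanders also underlie the distance-oracle lower bound of Sommer, Verbin and Yu [20].

### 1.2 Additional Related Work

**Lower Bounds with Predictions.** Van den Brand et al. [1] and Henzinger et al. [10] prove conditional lower bounds in terms of prediction error, for problems such as transitive closure. Those bounds are polynomial, so by [2] they cannot transfer to the total time of incremental SCC.

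**Cell-Probe Bounds for Directed Graphs.** Larsen and Yu [15] prove a superlogarithmic bound for incremental reachability with worst-case update time. Ko [11] proves an $\Omega((\log n/\log\log n)^2)$ bound of this kind for problems including strong connectivity on $n$ vertices. Ko's amortized graph bounds [12] concern a short sequence of operations on a much larger preprocessed graph. None of these results gives a total time superlinear in the size of the graph.

**Union-Find Trade-offs.** La Poutré [13] supports finds in $O(i)$ time, with an amortized union cost given by the inverse of the $i$-th Ackermann function. For undirected instances with polynomial error, Theorem 1.2 gives a trade-off of the same form.

## 2 Preliminaries

We fix the model and then prove Theorem 1.3.

### 2.1 Model and Notation

Logarithms are to base two. As in [5], the final graph has no isolated vertices, so it has at most $2m$ vertices. We write $G_t$ for the graph after $t$ insertions.

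Memory consists of $w$-bit cells with $w$-bit addresses. A **probe** reads or writes one cell, and time is the number of probes. Initially the first $2m$ cells hold $\hat\sigma$ and all others hold zero. The algorithm preprocesses this memory and then handles insertions and queries online. Queries may write.

An operation knows its arguments, its position in the operation sequence, the size parameters and a shared random string. All other information must come from memory. Expectations and failure probabilities in the theorems are over the random string, for each fixed instance. Lower bounds in this model apply to the word RAM.

Following [4], let $A_0(x)=x+1$, and let $A_{i+1}(x)$ be the result of applying $A_i$ to $x$ a total of $x+1$ times. Let $\alpha(m)=\min\{i:A_i(1)\ge m\}$. The function $A_i(x)$ is increasing in both arguments for $x\ge1$, and $A_2(x)=2^{x+1}(x+1)-1$. It follows that, for $x\ge1$,
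$$A_i(x+1)\le A_i(A_i(x))\le A_{i+1}(x)\qquad\text{and}\qquad A_3(x)\ge 2^{x^2}.\tag{1}$$

### 2.2 Warm Up: Small Error

We use the theorem of Gabow and Tarjan [8]: given a tree on $n$ vertices in advance, any sequence of $Q$ finds and of unions along tree edges takes $O(n+Q)$ time on a word RAM.

*Proof of Theorem 1.3.* Let $h=\lceil\sqrt{\log m}\rceil$. Period $j$ consists of the times $t$ with $jh\le t<(j+1)h$. Let $H_j$ be the graph of edges with predicted position at most $(j-1)h$. Let $U_j$ be the at most $3h$ edges of $H_{j+3}$ that are not in $H_j$. Throughout period $j$, we have $G_t=H_j+F$ for some $F\subseteq U_j$.

Call an SCC of $H_j$ **active** if it is not an SCC of $H_{j+3}$. If $H_j$ has $c_j$ SCCs, then at most $2(c_j-c_{j+3})$ are active. This sums to $O(m)$ over all periods.

Preprocessing reads $\hat\sigma$ and stores the following:

- For each $j$, a matrix recording, for $e,e'\in U_j$, whether the head of $e$ reaches the tail of $e'$ in $H_j$.
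- For each active SCC of $H_j$, a record of which tails of $U_j$ it reaches in $H_j$, and which heads of $U_j$ reach it.
- The unions that turn the SCCs of $H_j$ into those of $H_{j+1}$.
- A static dictionary mapping edges to predicted positions, with linear space and constant lookup time [6].

Each matrix and each record fits in $O(1)$ cells, so this takes $O(m)$ probes.

All the unions are known in advance, so we maintain the SCCs of $H_j$ using [8]. When period $j$ starts, we copy its records to cells indexed by the current component names and stamp them with $j$. We also mark arrivals in a bit array indexed by predicted position. The set $F$ can then be read in $O(1)$ probes.

A query first finds the SCCs of its two vertices in $H_j$. If they coincide, the answer is yes. If they differ and one is inactive, the answer is no. Otherwise, any closed walk through both must use an edge of $F$. The answer is then yes exactly when some $e\in F$ has its tail reachable from both components, and its head reaching both, in $H_j+F$. The two records, the matrix and $F$ determine whether this holds. ∎

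## 3 The Hard Instance

Suppose a data structure satisfies the hypotheses of Theorem 1.2. Let $C\ge8$ be a sufficiently large absolute integer constant, and set
$$b=\lceil uw/\log\eta\rceil,\qquad f=20q,\qquad d=2f,\qquad k=32f,\qquad r_0=b+k+C .$$
Let $c=723+C$, and assume for contradiction that $\eta\ge A_{cq}(b)$.

Let $N$ be the largest power of four that is at most $\eta$. The instance consists of $g=\lfloor m/N\rfloor$ independent, vertex-disjoint **blocks**, which arrive one after another. Note that $m/2\le gN\le m$.

### 3.1 Stages and Intervals

Each block runs through **stages** $r_0,r_0+1,\dots,R-1$, which we group into intervals. An interval of height zero is a single stage. An interval of height $h+1$ starting at stage $a$ consists of $2^{a^2}$ consecutive intervals of height $h$, called its **children**.

Let $E_h(a)$ be the first stage after the interval of height $h$ that starts at $a$. We set $R=E_d(r_0)$, so the stages of a block form one interval of height $d$.

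**Lemma 3.1.** *We have $\log N\ge2^{R^2}$.*

*Proof.* We first show that $E_h(a)\le A_{2h+2}(a)$ for $a\ge1$. This is clear for $h=0$. For the inductive step, let $y=A_{2h+3}(a)$, which is at least $2^{a^2}$ by (1). The value $E_{h+1}(a)$ is obtained by applying $E_h$ to $a$ at most $y$ times. Hence
$$E_{h+1}(a)\le A_{2h+3}(y)\le A_{2h+4}(a).$$
Using (1) again,
$$4\cdot2^{2^{R^2}}\le A_3(A_3(R))\le A_{2d+3}(r_0)\le A_{2d+3+k+C}(b)\le A_{cq}(b)\le\eta<4N. \qquad ∎$$

Descend from the top interval by repeatedly choosing a uniformly random child. Let $\mu(r)$ be the probability of ending at stage $r$. Then $1/\mu(r)$ is a power of two that is at most $2^{dR^2}\le N$. In particular, $\mu(r)N$ is an integer.

### 3.2 The Graph and the Prediction

We describe a block as a layered multigraph of **nodes** and **links**, and then reduce its degree.

**Layers.** Stage $r$ has layers $L_{r,0},\dots,L_{r,k}$, each with $N/4^r$ nodes. There is also a final layer $L_{R,0}$ with $N/4^R$ nodes.

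For each $1\le i\le k$, choose $2^r$ independent, uniformly random bijections
$$\pi_{r,i,j}:L_{r,i-1}\to L_{r,i},\qquad j\in[2^r].$$
For each node $z\in L_{r,i-1}$ and each $j$, there is a link with tail $z$ and head $\pi_{r,i,j}(z)$. Stage $r$ ends with a **funnel**, the links of a fixed four-to-one map from $L_{r,k}$ to $L_{r+1,0}$. The number of links in a block is at most
$$\sum_{r\ge r_0}(k+1)N/2^r\le N/6.$$

**Reducing the Degree.** Replace each node by an undirected path with one vertex for each incident link. Each link becomes an undirected edge between its two dedicated vertices. The path vertices are indexed by the bijection or funnel link they serve, so the paths do not depend on the random choices. A query refers to a node by the first vertex of its path.

The result is a simple graph of maximum degree three. It has at most three undirected edges per link, and so at most $N$ directed edges per block.

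**The Prediction.** The sequence $\hat\sigma$ lists the blocks in order. Within a block it lists the path edges, and then the links by stage, layer, index and tail. To reach exactly $m$ insertions, we append disjoint undirected edges on new vertices to both $\hat\sigma$ and $\sigma$.

### 3.3 The Arrival Order and the Queries

In each block, the path edges arrive first. Stage $r$ then proceeds as follows.

1. Choose a uniformly random **route** $s\in[2^r]^k$.
2. Insert the links of $\pi_{r,i,s_i}$ for $i=1,\dots,k$, followed by the funnel.
3. Ask $\mu(r)N$ queries, as described below.

After the last stage, all unused links of the block arrive. The two sequences differ only within blocks, so the error is less than $N\le\eta$.

Call the nodes of $L_{r_0,0}$ **leaves**. After step 2 of stage $r$, the inserted links of the block form a forest. Each leaf is connected to exactly one node of $L_{r+1,0}$, its **root**. Each query picks an independent, uniformly random leaf and asks whether it is in the same SCC as its root. The answer is always yes, and it would be no for any other node of $L_{r+1,0}$.

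The positions of all stages and queries in the operation sequence are independent of the random choices.

## 4 Lower Bound Analysis

We first find a level of the hierarchy that many queries skip. We then show that these queries yield an impossibly short description of many walks in the graph.

We count the $2m$ cells holding the prediction as writes made at time zero. The expected total number of writes is then at most $(u+2)m\le6ugN$.

### 4.1 Many Queries Skip a Level

Consider one of the $N$ query positions in a block, lying in stage $r$, and a depth $i\in\{0,\dots,d-1\}$. Let $I$ and $I'$ be the intervals at depths $i$ and $i+1$ that contain $r$. Let $a$ be the first stage of $I$, and put $D=2^a$. Thus $I$ has $D^a$ children.

Just before the query, call a cell **recent** if it has been written since $I'$ began in this block. Call it **hidden** if its last write came after $I$ began but before $I'$ began. The query from leaf $x$ is **cheap** if the following hold:

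- **(C1)** It makes at most $f$ probes, none to a hidden cell.
- **(C2)** There are at most $600uN$ hidden cells and at most $600uN/D^a$ recent cells.
- **(C3)** From the current memory state, the query $(x,y)$ would be answered correctly for every $y\in L_{r+1,0}$.

**Lemma 4.1.** *For some query position and some depth, the query in a uniformly random block is cheap with probability at least $0.4$.*

*Proof.* Choose the block, the position and the depth uniformly at random. The query makes at most $qm/(gN)\le2q$ probes in expectation. It therefore makes at most $f$ probes with probability at least $0.9$. For a fixed query, the hidden sets at the $d=2f$ depths are disjoint. Hence (C1) holds with probability at least $0.45$.

The block has at most $6uN$ writes in expectation. By the definition of $\mu$, the interval $I'$ is a uniformly random child of $I$, given $I$. So, given $I$, the expected number of writes during $I'$ is at most $6uN/D^a$. By Markov's inequality, (C2) fails with probability at most $0.02$.

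By a union bound, (C3) fails with probability at most $N/m^2\le0.01$. Averaging over positions and depths proves the lemma. ∎

Fix such a position and depth. This fixes $r$, $a$ and $D$. Define
$$n=N/D^2,\qquad K=N/D^5,\qquad p=D^{-7}.$$
From now on, $n$ is the size of a layer of stage $a$. Our choice of $r_0$ and Lemma 3.1 give
$$D\ge2^Cbk,\qquad a\ge k+8,\qquad u\le D,\qquad uw\le2D\log N,\qquad \sqrt N\ge\log N\ge D^{k+8}.\tag{2}$$
Let $\Pi$ denote all the bijections of stage $a$, in all blocks.

### 4.2 Walks Through One Stage

A node $z\in L_{a,0}$ and a route $s\in[D]^k$ determine a **walk** of $k$ links, which starts at $z$ and follows $\pi_{a,1,s_1},\dots,\pi_{a,k,s_k}$. Each block has $nD^k$ walks.

Call a block **spread** if every set of links with at most $K$ links between each pair $L_{a,i-1},L_{a,i}$ contains at most a $D^{-k/4}$ fraction of the walks.

**Lemma 4.2.** *Each block is spread with probability at least $0.99$.*

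*Proof.* Fix two consecutive layers and an integer $1\le j\le2K$. The probability that some $j$ nodes in these layers span at least $2j$ links is at most
$$\binom{2n}{j}\binom{jD}{2j}\Big(\frac jn\Big)^{2j}\le\Big(\frac{e^3D^2j}{2n}\Big)^j\le\Big(\frac{21}{D}\Big)^j .$$
The factors choose the nodes, choose $2j$ links with tails among them, and bound the probability that all the heads lie among them. The sum over $j$ and over the $k$ pairs of layers is at most $42k/D\le0.01$. Assume that no such set of nodes exists.

Let $U$ have at most $K$ links between each pair of layers. Within one pair, every nonempty subset of $U$ touches at most $2K$ nodes, so one of these nodes has degree at most three in that subset. Charge its links to it, remove them, and repeat. Every link of $U$ is then charged to an endpoint, and each node receives at most three charges per pair of layers.

Consider a uniformly random walk. If it lies in $U$, then at least $k/2$ of its links are charged to their tails, or at least $k/2$ are charged to their heads.

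Reveal the starting node and then $s_1,\dots,s_k$ in order. Each step takes a link charged to its tail with conditional probability at most $3/D$. The same bound holds for heads if we reveal the walk backwards, because the final node and the route are also independent and uniform. The fraction of walks in $U$ is therefore at most
$$2\cdot2^k(3/D)^{k/2}\le D^{-k/4}. \qquad ∎$$

A **claim** specifies a block, a node $z\in L_{a,0}$, a route $s$, and a set $Y\subseteq L_{a,k}$ of at most $4^R$ nodes. We say that $\Pi$ **confirms** a list of claims if each specified walk ends in its set $Y$ and uses a link that no earlier walk in the list uses.

**Lemma 4.3.** *A fixed list of $J$ claims, with at most $K$ per block, is confirmed with probability at most $N^{-J/2}$.*

*Proof.* Reveal the walks in order. Given the earlier walks, the bijections are independent and uniform subject to the revealed values. Each bijection has at most $K$ revealed values.

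Follow the next walk along revealed links. If this completes the walk, the list is not confirmed. Otherwise, suppose its first unrevealed link enters layer $L_{a,i}$. The head of that link is uniform among at least $n-K$ nodes and is independent of the bijections in later layers. Whatever those bijections are, exactly $|Y|$ nodes of $L_{a,i}$ lead into $Y$ along the route $s$.

The walk thus ends in $Y$ with conditional probability at most
$$\frac{4^R}{n-K}\le\frac{2\cdot16^R}{N}\le N^{-1/2},$$
where the last step uses Lemma 3.1. Multiplying over the claims proves the lemma. ∎

### 4.3 One Sample Serves Many Routes

Let $\omega$ denote all random choices: the bijections, the routes, the queried leaves and the algorithm's random string. For a block $B$ and a route $s$, let $\omega[B,s]$ be $\omega$ with the route of stage $a$ in $B$ replaced by $s$. The roots named in queries change accordingly.

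The prediction does not depend on the routes. **The executions on $\omega$ and on $\omega[B,s]$ are therefore identical until stage $a$ of $B$ begins.**

Call a pair $(s,x)$, where $x$ is a leaf of $B$, **cheap** if the query from $x$ would be cheap at our fixed position in block $B$ under $\omega[B,s]$. For uniform $s$, the outcome $\omega[B,s]$ has the same distribution as $\omega$. By Lemma 4.1, the expected fraction of cheap pairs in a random block is at least $0.4$.

An address is **popular** in $B$ if the cheap pairs whose queries probe it make up more than an $N^{-1/2}$ fraction of all pairs of $B$. A block has at most $f\sqrt N$ popular addresses.

Independently of $\omega$, form a set $\Sigma$ by including each address independently with probability $p$. A cheap pair is **resolved** if every address its query probes is popular or lies in $\Sigma$. A block is **good** if it is spread and at least a $p^f/10$ fraction of its pairs are resolved.

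**Lemma 4.4.** *With probability at least $0.1$ over $(\omega,\Sigma)$, both of the following hold:*

1. *At least $g/10$ blocks are good.*
2. *The execution on $\omega$ makes at most $600pugN$ writes to addresses in $\Sigma$.*

*Proof.* With probability at least $0.25$, at least a $0.2$ fraction of the pairs of a random block are cheap. Fix an outcome $\omega$ and a block for which this holds. Let $X$ be the fraction of its pairs that are resolved.

Each cheap pair is resolved with probability at least $p^f$, so $\mathbb E[X]\ge0.2p^f$. Two cheap pairs are resolved independently unless they probe a common address that is not popular. A given cheap pair shares such an address with at most an $f/\sqrt N$ fraction of all pairs. Hence $\operatorname{Var}(X)\le f/\sqrt N$. Chebyshev's inequality and (2) give
$$\Pr[X<0.1p^f]\le100fD^{14f}/\sqrt N\le0.01 .$$

Together with Lemma 4.2, this shows that a random block is good with probability at least $0.23$. The first assertion therefore holds with probability at least $0.13$. The expected number of writes to $\Sigma$ is at most $6pugN$, so the second fails with probability at most $0.01$. ∎

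### 4.4 Describing the Walks

A decoder can find the root of a leaf by simulating the query for every candidate root. It must not be misled when a wrong candidate reads a hidden cell. As in [18], we prevent this with a separator.

**Lemma 4.5.** *For every $\ell\ge1$ there is a family of at most $2^\ell\ell(w+2)$ sets of addresses with the following property. For any disjoint sets $P,H$ of addresses with $|P|+|H|\le\ell$, some member contains $P$ and is disjoint from $H$.*

*Proof.* Choose $2^\ell\ell(w+2)$ sets independently and uniformly. Each works for a given pair $(P,H)$ with probability at least $2^{-\ell}$. All of them fail with probability at most $e^{-\ell(w+2)}$. There are at most $2^{\ell(w+2)}$ pairs, so some family works for every pair. ∎

Let $\rho$ consist of $\Sigma$ and all of $\omega$ except $\Pi$. Then $\Pi$ is independent of $\rho$.

**Lemma 4.6.** *There is a decoder that takes $\rho$ and a message and has the following property. Whenever both assertions of Lemma 4.4 hold, some message of at most $(gK\log N)/40$ bits makes it output a list of at least $gK/10$ claims, at most $K$ per block, that $\Pi$ confirms.*

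*Proof.* For a leaf $x$, let $z(x)\in L_{a,0}$ be the node it reaches through the links inserted before stage $a$. This node is determined by $\rho$, and it is uniform when $x$ is uniform. Associate with the pair $(s,x)$ the walk from $z(x)$ along $s$.

**Selecting Pairs.** In each good block, scan the resolved pairs in lexicographic order. Select a pair if its walk uses a link that no previously selected walk uses. Stop after $K$ selections.

The scan does make $K$ selections. Otherwise, the walks of all resolved pairs would lie in the union of fewer than $K$ walks. Since the block is spread, the resolved fraction would be at most $D^{-k/4}=D^{-8f}<p^f/10$, contradicting goodness.

**The Message.** The message has four parts.

1. Every write to $\Sigma$ in the execution on $\omega$, in order, with its address, value and operation number.
2. A bitmap of the selected pairs in every block.
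3. For each $(B,s)$ with a selected pair, the addresses and contents of all recent and popular cells just before the query under $\omega[B,s]$.
4. For each such $(B,s)$, the index of a **separator** that contains all addresses probed by its selected queries and no hidden address.

By (C1) and (C2), the separators exist in the family of Lemma 4.5 with $\ell=601DN$. Up to absolute constant factors, including delimiters, the four parts have lengths at most
$$pugNw,\qquad gD^kN,\qquad gD^kw\big(uN/D^a+f\sqrt N\big),\qquad gD^{k+1}N .$$
By (2), each is $O(gN\log N/D^6)=O(gK\log N/D)$. Since $D\ge2^C$, the total is at most $(gK\log N)/40$ when $C$ is large enough.

**Decoding.** For a selected pair $(s,x)$ in block $B$, the decoder separately simulates the query $(x,y)$ for every $y\in L_{r+1,0}$. Each simulation keeps track of its own writes. On the first probe to an address, it acts as follows.

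- If the address is listed in part 3 for $(B,s)$, it uses the listed content.
- Otherwise, if the address lies in both $\Sigma$ and the separator, it uses the content under $\omega$ at the start of stage $a$ of $B$. Part 1 determines this content.
- Otherwise, it abandons this candidate $y$.

In the second case the cell is neither recent nor hidden, so it has not been written under $\omega[B,s]$ since stage $a$ of $B$ began. The two executions agreed until then. Every value the decoder uses is therefore correct.

A completed simulation thus returns the data structure's actual answer. By (C3), this answer is yes only for the true root. The simulation for the true root does complete, because the pair is resolved and the separator contains every address it probes.

The decoder therefore learns the root $y$ of $x$ under $\omega[B,s]$. Let $Y$ be the set of nodes of $L_{a,k}$ that lead to $y$ through the funnel of stage $a$ and the links inserted in stages $a+1,\dots,r$. This set is determined by $y$ and $\rho$, and it has $4^{r+1-a}\le4^R$ nodes. The decoder outputs the claim $(B,z(x),s,Y)$.

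It handles the selected pairs in the order of the scan. Each walk then ends in its set and uses a new link, so $\Pi$ confirms the list. ∎

We can now prove the two lower bounds.

*Proof of Theorem 1.2.* Fix $\rho$. There are fewer than $2N^{gK/40}$ messages of the length allowed in Lemma 4.6, and each determines at most one list of claims. By Lemma 4.3, a fixed list of at least $gK/10$ claims, at most $K$ per block, is confirmed with probability at most $N^{-gK/20}$. Some message therefore yields such a confirmed list with probability at most
$$2N^{-gK/40}<0.1 .$$
This holds for every $\rho$. By Lemmas 4.4 and 4.6, however, the probability averaged over $\rho$ is at least $0.1$. The assumption $\eta\ge A_{cq}(b)$ is therefore false. ∎

*Proof of Theorem 1.1.* Suppose the expected total time is at most $qm$ on all the stated instances, where $q$ is a positive integer. We may enlarge the cells so that $w\ge\log(4m)$. Apply Theorem 1.2 with $u=q$ and $\eta=\lfloor m^\varepsilon\rfloor$.

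Since $w/\log\eta$ is at most some integer constant $c_1$, (1) gives
$$\eta<A_{cq}(c_1q)\le A_i(1),\qquad\text{where } i=(c+c_1)q .$$
For large $m$, it follows that $m\le2^\eta\le A_i(A_i(1))=A_{i+1}(1)$. Hence $\alpha(m)\le(c+c_1)q+1$, and so $q=\Omega(\alpha(m))$. ∎

## 5 Conclusion

Knowing every edge, and knowing its arrival time to within $m^\varepsilon$ steps, is not enough to maintain SCCs and answer $m$ queries in linear total time. For undirected instances the optimal cost is $\Theta(m\,\alpha(m))$, as it is with no prediction.

We do not determine the optimal total time for directed instances, and we do not show that either factor $\eta$ or $\log m$ in [5] is necessary. The error at which linearly many probes stop being sufficient also remains open. It lies between $\sqrt{\log m}$ and $m^\varepsilon$.

## References

[1] J. van den Brand, S. Forster, Y. Nazari and A. Polak. On dynamic graph algorithms with predictions. SODA 2024.

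[2] L. Chen, R. Kyng, Y. P. Liu, S. Meierhans and M. Probst Gutenberg. Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, s-t shortest path, and minimum-cost flow. STOC 2024.

[3] R. Clifford, A. Grønlund and K. G. Larsen. New unconditional hardness results for dynamic and online problems. FOCS 2015.

[4] T. H. Cormen, C. E. Leiserson, R. L. Rivest and C. Stein. *Introduction to Algorithms*, 3rd edition. MIT Press, 2009.

[5] R. Deng, S. McCauley, A. Niaparast, H. Niaparast, B. Ptak, S. Quintanilla, S. Singh and N. Vosburg. Incremental strongly connected components with predictions. arXiv:2604.26062, 2026.

[6] M. L. Fredman, J. Komlós and E. Szemerédi. Storing a sparse table with O(1) worst case access time. *Journal of the ACM*, 1984.

[7] M. L. Fredman and M. E. Saks. The cell probe complexity of dynamic data structures. STOC 1989.

[8] H. N. Gabow and R. E. Tarjan. A linear-time algorithm for a special case of disjoint set union. *Journal of Computer and System Sciences*, 1985.

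[9] J. Gustedt. Efficient union-find for planar graphs and other sparse graph classes. *Theoretical Computer Science*, 1998.

[10] M. Henzinger, B. Saha, M. P. Seybold and C. Ye. On the complexity of algorithms with predictions for dynamic graph problems. ITCS 2024.

[11] Y. K. Ko. Unconditional Boolean dynamic lower bounds from disjointness. arXiv:2610.10904, 2026.

[12] Y. K. Ko. Amortized cell-probe lower bounds for dynamic Boolean problems. arXiv:2611.11508, 2026.

[13] J. A. La Poutré. New techniques for the union-find problem. SODA 1990.

[14] K. G. Larsen. The cell probe complexity of dynamic range counting. STOC 2012.

[15] K. G. Larsen and H. Yu. Super-logarithmic lower bounds for dynamic graph problems. FOCS 2023.

[16] S. McCauley, B. Moseley, A. Niaparast, H. Niaparast and S. Singh. Incremental approximate single-source shortest paths with predictions. ICALP 2025.

[17] R. Panigrahy, K. Talwar and U. Wieder. Lower bounds on near neighbor search via metric expansion. FOCS 2010.

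[18] M. Pătraşcu and E. D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM Journal on Computing*, 2006.

[19] M. Pătraşcu and M. Thorup. Don't rush into a union: take time to find your roots. STOC 2011.

[20] C. Sommer, E. Verbin and W. Yu. Distance oracles for sparse graphs. FOCS 2009.

[21] R. E. Tarjan. Efficiency of a good but not linear set union algorithm. *Journal of the ACM*, 1975.
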